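# Robust weighted completion time with few distinct weights: two complexity dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the min-max weighted sum of completion times on one machine when the weights come from a fixed finite set of positive integers. Under budgeted uncertainty, with the budget part of the input, we prove that the problem is strongly $\mathcal{NP}$-hard for every set of at least two weights. Under ellipsoidal uncertainty with a diagonal matrix, we give a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme for two weights, and we prove strong $\mathcal{NP}$-hardness for every set of at least three. With two weights, the budgeted model is therefore harder than the diagonal ellipsoidal one, unless $\mathcal P=\mathcal{NP}$.

*Keywords:* Computational complexity, robust optimization, scheduling, submodular functions.

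## 1 Introduction

Consider a set $\mathcal J=\{1,\dots,n\}$ of jobs with weights $w_j$ and processing times $p_j$. A schedule is a permutation $\sigma$, where $\sigma(j)$ is the position of job $j$, and $C_j(\sigma,p)$ is the resulting completion time. For known $p$, Smith's rule [15] minimizes $\sum_j w_jC_j$. When $p$ is only known to lie in a set $U$, one solves

$$\min_{\sigma}\ \max_{p\in U}\ \sum_{j\in\mathcal J} w_jC_j(\sigma,p). \tag{1}$$

Alès, Nguyen and Poss [1] compare two choices of $U$. In both, $p_j=\overline p_j+\delta_j\hat p_j$. The budgeted set $U^\Gamma$ requires $\delta\in\{0,1\}^n$ and $\sum_j\delta_j\le\Gamma$. The ellipsoidal set $U^\Omega$ requires $\|\Sigma^{-1/2}\delta\|_2\le\Omega$. As in [1], the two problems are written $1||U_p^\Gamma|\sum_j w_jC_j$ and $1||U_p^\Omega|\sum_j w_jC_j$.

Bougeret, Pessoa and Poss [5] show that the budgeted problem is polynomial for unit weights and strongly $\mathcal{NP}$-hard for arbitrary weights. The ellipsoidal problem is proved $\mathcal{NP}$-hard in [1], by a reduction that relies on strong correlations. For diagonal $\Sigma$, which models independent jobs, Novák, Gnatowski and Šůcha [11] solve the unit-weight case in pseudo-polynomial time.

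Weights often stand for a few priority classes, such as urgent and regular, so it is natural to ask how far these positive results extend. We answer this for every fixed finite set $\mathcal W$ of positive integer weights. Table 1 gives the answer. In its hard cases, there is no fully polynomial-time approximation scheme (FPTAS) unless $\mathcal P=\mathcal{NP}$.

| Size of $\mathcal W$ | $U^\Gamma$, with $\Gamma$ in the input | $U^\Omega$, with $\Sigma$ diagonal |
|---|---|---|
| 1 | polynomial [5] | pseudo-polynomial [11] |
| 2 | **strongly $\mathcal{NP}$-hard** (Theorem 4.2) | **pseudo-polynomial, FPTAS** (Theorem 2.3) |
| 3 or more | **strongly $\mathcal{NP}$-hard** (Theorem 4.2) | **strongly $\mathcal{NP}$-hard** (Theorem 5.2) |

*Table 1. Complexity of Problem (1) with weights in $\mathcal W$.*

The middle row reverses the usual ranking of the two models. This cannot happen for polynomially solvable 0–1 problems with uncertain costs, whose budgeted counterparts are always polynomial [3]. We do not settle whether the ellipsoidal problem with two weights can be solved exactly in polynomial time when both $\overline p$ and $\hat p$ are large.

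All proofs use the well-known exchange of weights and processing times, see for instance [8]. Let $W_j=\sum_{i:\sigma(i)\ge\sigma(j)}w_i$, so that $\sum_jw_jC_j=\sum_jp_jW_j$. The two objectives become

$$\sum_j\overline p_jW_j+\big(\text{sum of the $\Gamma$ largest numbers }\hat p_jW_j\big) \tag{2}$$

and, for diagonal $\Sigma$ and $v_j=\Sigma_{jj}\hat p_j^2$,

$$\sum_j\overline p_jW_j+\Omega\sqrt{\sum\nolimits_j v_jW_j^2}. \tag{3}$$

Objective (3) is also a value-at-risk of $\sum_jw_jC_j$ for independent normal processing times. The inputs $\overline p_j,\hat p_j,\Sigma_{jj}$ are positive integers, and $\Omega>0$ is rational.

We picture a schedule by laying its jobs, from last to first, as intervals of length $w_j$ on the *axis* $[0,S]$, where $S=\sum_jw_j$. Job $j$ then ends at $W_j$. The words left, right, start and end always refer to this axis. If some jobs fill a given interval, integrating $t$ and $t^2$ over it shows that

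$$\sum_j w_jW_j\quad\text{and}\quad\sum_j (w_jW_j^2-w_j^2W_j)\quad\text{do not depend on their order.} \tag{4}$$

We relate (2) and (3) to the auxiliary problem

$$\min_\sigma\ \sum_j f_j(W_j) \tag{5}$$

for suitable cost functions $f_j$. Scheduling with few distinct job lengths is discussed in [6,9]. Our reductions borrow from Elffers and de Weerdt [6] the idea of short bins, separated by fixed jobs and filled from pairs of jobs. Their hardness proof relies on idle time and hard time windows, neither of which is available here.

Section 2 gives the algorithm. Section 3 describes a layout that is used by the reductions of Sections 4 and 5.

## 2 Complexity of $1||U_p^\Omega|\sum_j w_jC_j$ with two weights

Once we decide how the two weight classes interleave, (5) splits into two assignment problems. We show that, for quadratic costs, the resulting value is a submodular function of the interleaving. The key inequality is a min-plus analogue of known inequalities between minors of totally nonnegative matrices [14].

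**Lemma 2.1** *Let $f_1,\dots,f_m$ be polynomials of degree at most two. For $t\in\mathbb R^m$, let $F(t)=\min_\pi\sum_i f_{\pi(i)}(t_i)$, where $\pi$ ranges over permutations. If $y_1\le\dots\le y_{2m}$ lists all entries of $s,t\in\mathbb R^m$, then*

$$F(y_1,y_3,\dots,y_{2m-1})+F(y_2,y_4,\dots,y_{2m})\le F(s)+F(t).$$

**Proof.** Optimal assignments for $s$ and $t$ give each job a pair of indices in $\{1,\dots,2m\}$, at total cost $F(s)+F(t)$. Suppose two pairs cross: job $j$ holds $\{i_1,i_3\}$ and job $j'$ holds $\{i_2,i_4\}$, with $i_1<i_2<i_3<i_4$. The function $h=f_j-f_{j'}$ is convex or concave.

- If $h$ is convex, then $h(y_{i_2})\le\max\{h(y_{i_1}),h(y_{i_3})\}$. So $j$ can trade $i_1$ or $i_3$ for $i_2$ without increasing the total cost.
- If $h$ is concave, then $h(y_{i_3})\ge\min\{h(y_{i_2}),h(y_{i_4})\}$. So $j$ can trade $i_3$ for $i_2$ or $i_4$ without increasing the total cost.

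The new pairs are $\{i_1,i_2\},\{i_3,i_4\}$ or $\{i_1,i_4\},\{i_2,i_3\}$. In both cases the product, over all pairs, of the distance between the two indices strictly decreases. After finitely many trades no pairs cross. Each pair then encloses an even number of indices, so each job holds one odd and one even index. This gives assignments for both terms on the left. □

**Proposition 2.2** *If the weights take at most two values and the $f_j$ are rational polynomials of degree at most two, then (5) can be solved in polynomial time.*

**Proof.** Let $m$ jobs have weight $a$ and $m'$ jobs have weight $b$. Reading the weights along the axis gives a word in $a$ and $b$. Encode it by

$$I=\{(i,l):\text{ the $l$-th letter $b$ is to the left of the $i$-th letter $a$}\}.$$

The sets obtained are the subsets of $\{1,\dots,m\}\times\{1,\dots,m'\}$ that are closed under increasing $i$ and decreasing $l$. They form a family $\mathcal L$ closed under union and intersection.

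Let $s(I)$ and $t(I)$ be the increasing lists of the end points of the letters $a$ and $b$. Let $F_a$ and $F_b$ be the functions of Lemma 2.1 for the two classes. The best schedule with word $I$ costs

$$\Phi(I)=F_a(s(I))+F_b(t(I)),$$

which is computable in polynomial time.

Suppose that $I$, $I+e$ and $I+e'$ belong to $\mathcal L$, for distinct $e,e'\notin I$. Adding $e$ or $e'$ turns one of two disjoint factors $ab$ into $ba$. Hence $s(I)$ and $s(I+e+e')$ have together the same entries as $s(I+e)$ and $s(I+e')$, and

$$s_1(I)\le s_1(I+e+e')\le s_2(I)\le s_2(I+e+e')\le\cdots.$$

The same holds for $t$, with the roles of $I$ and $I+e+e'$ exchanged. Applying Lemma 2.1 to both classes gives

$$\Phi(I)+\Phi(I+e+e')\le\Phi(I+e)+\Phi(I+e'). \tag{6}$$

Now take any $I,I'\in\mathcal L$. There are chains $(I_r)$ and $(I'_{r'})$ in $\mathcal L$ that lead from $I\cap I'$ to $I$ and to $I'$, one element at a time. Summing (6) over the squares of the grid of sets $I_r\cup I'_{r'}$ yields $\Phi(I\cap I')+\Phi(I\cup I')\le\Phi(I)+\Phi(I')$.

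A submodular function on a family closed under union and intersection can be minimized in polynomial time from an evaluation oracle. It suffices to know the smallest and largest members, and the smallest member containing each element [13]. All of these are explicit here. □

The square root in (3) is handled by a standard linearization, see for instance [10].

**Theorem 2.3** *Suppose that $\Sigma$ is diagonal and that the weights take at most two values, which may be part of the input. Then $1||U_p^\Omega|\sum_j w_jC_j$ has an FPTAS. It can also be solved exactly in time polynomial in the input size and in $\min\{S\sum_j\overline p_j,\ S^2\sum_jv_j\}$.*

**Proof.** Map each schedule to the integer point $(M,V)=(\sum_j\overline p_jW_j,\sum_jv_jW_j^2)$. Proposition 2.2 minimizes any rational linear function over these points.

The function $M+\Omega\sqrt V$ is concave and increasing, so it is minimized at a nondominated vertex of their convex hull. The dichotomic method of [2] lists a set of nondominated points that contains all such vertices, using $O(1)$ linear minimizations per point. Nondominated points differ in both coordinates, so their number is at most the stated minimum. Their objective values can be compared exactly by squaring.

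For the FPTAS, let $y$ range over the powers of $1+\varepsilon$ between $1$ and $(1+\varepsilon)S\sum_jv_j$. For each $y$, minimize $M+\frac\Omega2(V/y+y)$, which is an upper bound on $M+\Omega\sqrt V$. Return the best schedule found. If $(M^*,V^*)$ is optimal, some $y$ lies in $[\sqrt{V^*},(1+\varepsilon)\sqrt{V^*}]$. For this $y$ the minimum is at most $M^*+(1+\varepsilon)\Omega\sqrt{V^*}$. □

For two fixed weights, the exact algorithm is thus polynomial as soon as either the $\overline p_j$ or the $v_j$ are polynomially bounded.

## 3 A layout for the reductions

Computing the stability number $\alpha(G)$ is $\mathcal{NP}$-hard for planar graphs of maximum degree three [7]. Fix such a graph $G$, without isolated vertices. If $G'$ arises by replacing every edge of $G$ with a path of odd length, then [12]

$$\alpha(G')=\alpha(G)+\tfrac12\big(|V(G')|-|V(G)|\big). \tag{7}$$

**A host graph** Given integers $k\le N$, let $\mathcal H$ have the vertices $A_i$ and $B_i$ for $1\le i\le N$. Its edges are the *rungs* $A_iB_i$ and the *links* $A_iB_{i+k}$ and $A_iB_{i+k+1}$, whenever the indices are in range.

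**Lemma 3.1** *One can find in polynomial time integers $k\le N$, larger than any prescribed constant, and a vertex set $X$ that induces in $\mathcal H$ a subdivision of $G$. Moreover, each subdividing path contains a link, and a rung whose ends are inner vertices of the path.*

**Proof.** A planar graph of maximum degree four has a planar orthogonal drawing on a grid of polynomial size, computable in polynomial time [16]. Draw $G$ in this way and multiply all coordinates by four. The drawing is now an induced subgraph of the unit grid.

Translate it and choose $k$ so that all coordinates lie in $\{1,\dots,k-2\}$. Let $N=2k^2$, and give the point $(x,y)$ the number $kx+(k+1)y$. This numbering is injective for $0\le y<k$. The right and upper neighbours of point $i$ are $i+k$ and $i+k+1$.

Put $A_i$ in $X$ if the drawing joins point $i$ to its right or upper neighbour. Put $B_i$ in $X$ if it joins point $i$ to its left or lower neighbour. The links within $X$ are exactly the unit edges of the drawing. If both $A_i$ and $B_i$ are in $X$, one of them meets only one such link, because degrees are at most three. The rung $A_iB_i$ thus merely subdivides an edge.

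Finally, every path contains four consecutive collinear unit edges. These are links, and their middle point gives the required rung. □

The graph $\mathcal H$ is bipartite. Each reduction will need its own device to change the parity of a path.

**Reservoir, cells and pins** Let $L=N^5$ and $D=N^{16}$. From now on, hidden constants depend only on $\mathcal W$, and $N$ is sufficiently large.

A layout consists of $O(N)$ *switches*. Switch $u$ has a weight $w_u$, a positive integer *address* $x_u=O(N)$, and an interval $I_u=[H_u^0,H_u^1]$ with end points of size $O(N)$. It contributes two jobs $u^0$ and $u^1$. Both have weight $w_u$ and address $x_u$, and their *levels* are $H_u^0$ and $H_u^1$. We write $H_j$ and $x_j$ for the level and the address of a switch job $j$.

Fix a weight $a\in\mathcal W$. The axis is divided as follows.

- It begins with the *reservoir*, of length $\sum_uw_u$.
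- Each address $x$ in use has a *cell* of length $\sum_{u:x_u=x}w_u$. The cell starts at the least integer $s_x\ge D+xL$ whose distance from the end of the previous cell, or of the reservoir, is a multiple of $a$. The last cell ends the axis.
- The remaining space is tiled by jobs of weight $a$, called *pins*. The *target* $d_j$ of a pin is its end point in this tiling.

A schedule is *proper* if every pin ends at its target and every switch has one job in its cell and one in the reservoir. Its *state* is the binary vector $z$ such that $u^{z_u}$ is in the reservoir for every $u$.

**Quadratic terms** Suppose that jobs with costs $w_jr_jt$ fill an interval starting at $s$. By Smith's rule, their least total cost is

$$\sum_jw_jr_j(s+w_j)+\sum_{\{i,j\}}w_iw_j\min\{r_i,r_j\}. \tag{8}$$

For $r^0\le r^1$, $q^0\le q^1$ and binary $z,z'$, we have

$$\min\{r^z,q^{z'}\}=\big|[r^0,r^1]\cap[q^0,q^1]\big|\,zz'+\text{an affine function of }(z,z'), \tag{9}$$

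where $|\cdot|$ denotes length. To see this, write $\min\{r,q\}$ as a constant plus $\int\mathbf 1[y<r]\,\mathbf 1[y<q]\,dy$. Consequently, if each switch job costs $w_jH_jt/D$ in the reservoir, the best order of the reservoir costs

$$\frac1D\sum_{\{u,v\}}w_uw_v\,|I_u\cap I_v|\,z_uz_v+\text{an affine function of }z. \tag{10}$$

**Linear terms** The affine part can be adjusted afterwards.

**Lemma 3.2** *Let $|\gamma_u|\le\bar\gamma$ for every switch $u$, and add $\gamma_ut/D$ to the cost function of $u^0$. The cost of every schedule changes by $O(N\bar\gamma)$. The cost of a proper schedule with state $z$ changes by $\sum_u\gamma_uz_u+O(N^7\bar\gamma/D)$.*

**Proof.** We have $t/D\le2$ on the whole axis, $t/D=O(N/D)$ in the reservoir, and $t/D=1+O(NL/D)$ in the cells. In a proper schedule, $u^0$ is in a cell exactly when $z_u=1$. □

**Back to the robust problems** A robust instance with optimal value $\mathrm{OPT}$ *simulates* an instance of (5) *within* $\eta$ if it comes with rationals $Q\ge1$ and $K_0$ such that $\mathrm{OPT}/Q-K_0$ differs from the optimum of (5) by at most $\eta$. Additive constants in the $f_j$ can be absorbed in $K_0$.

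## 4 Complexity of $1||U_p^\Gamma|\sum_j w_jC_j$ with two weights

We first show that (2) can express a linear cost plus a unit tardiness penalty.

**Lemma 4.1** *Consider (5) with $n_0$ jobs, weights in $\mathcal W$, and $f_j(t)=\rho_jt+(t-d_j)^+$, where $|\rho_j|\le1$ and $0\le d_j\le S$. For $0<\eta<1$, it is simulated within $\eta$ by an instance of $1||U_p^\Gamma|\sum_j w_jC_j$ with weights in $\mathcal W$. The number of jobs and the data are polynomially bounded in $n_0$ and $1/\eta$, and the construction takes time polynomial in the input size and $1/\eta$.*

**Proof.** Take $a\in\mathcal W$, $m=\lceil2n_0S^2/\eta\rceil$, $\theta=ma$, and any $\Gamma$ with $n_0\le\Gamma\le m$. Give each original job the data

$$\overline p_j=\rho_j+2w_j,\qquad\hat p_j=\theta/(\theta+d_j).$$

Add $m$ *anchors* of weight $a$. The $i$-th anchor has nominal time $K(m+1-i)$ and deviation $m/i$, where $K=3a+m^2(\theta+S)+1$.

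Suppose the left neighbour of an anchor is an original job or an anchor with a larger number. Swapping the two lowers the first term of (2) by at least $K-3a$. The second term always lies in $[0,m^2(\theta+S)]$. Hence, in an optimal schedule, the anchors fill $[0,\theta]$ in order, and each has $\hat p_iW_i=\theta$.

In such a schedule, write $W_j=\theta+t_j$ for the original jobs. At most $\Gamma$ of the products in (2) exceed $\theta$, and at least $\Gamma$ equal it. The second term of (2) is therefore

$$\Gamma\theta+\sum_j(\hat p_jW_j-\theta)^+=\Gamma\theta+\sum_j\hat p_j(t_j-d_j)^+,$$

with sums over the original jobs. By (4), the first term is a constant plus $\sum_j\rho_jt_j$. Since $0\le1-\hat p_j\le S/\theta$, objective (2) differs from a constant plus $\sum_jf_j(t_j)$ by at most $n_0S^2/\theta\le\eta/2$.

Finally, multiply $\overline p$ and $\hat p$ by $Q=\lceil4(n_0+m)(\theta+S)/\eta\rceil$ and round up. After division by $Q$, the rounding changes the cost of any schedule by at most $\eta/2$. □

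The difference of two such cost functions can decrease, increase, and decrease again, so the trades of Lemma 2.1 may fail. The next proof uses this to contract chosen rungs of $\mathcal H$.

**Theorem 4.2** *For all fixed positive integers $a<b$, Problem $1||U_p^\Gamma|\sum_j w_jC_j$ with weights in $\{a,b\}$ and $\Gamma$ part of the input is strongly $\mathcal{NP}$-hard. It has no FPTAS unless $\mathcal P=\mathcal{NP}$.*

**Proof.** Apply Lemma 3.1. On each subdividing path of even length, mark one rung whose ends are inner vertices. Contracting the marked rungs in $\mathcal H[X]$ gives a graph $G'$ that satisfies (7).

*The instance.* Let $\omega=1/(3b)$ and $\ell=2+2\omega$. The switches are the vertices of $\mathcal H$. Both $A_i$ and $B_i$ have address $i$. Their weights are $a$ and $b$ respectively, and

$$I_{A_i}=[3(i+k),\ 3(i+k)+1],\qquad I_{B_i}=[3i-2-\omega,\ 3i+\omega].$$

Thus $I_{B_i}$ has length $\ell$. Two intervals overlap exactly when their switches form a link, and the overlap then has length $\omega$.

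A switch job costs $f_j(t)=w_jH_jt/D+(t-d_j)^+$, with due dates

$$d_{A_i^0}=s_i+a,\qquad d_{A_i^1}=s_i+a+b,\qquad d_{B_i^0}=s_i+b-b\ell,\qquad d_{B_i^1}=s_i+b+\xi_i.$$

Here $\xi_i=0$ if the rung $A_iB_i$ is marked, and $\xi_i=ab(\ell+\omega)/D$ otherwise. A pin has weight $a$ and costs

$$f_j(t)=(t-d_j)^+-\frac{t-d_j}{2b}.$$

All these costs are nonnegative.

Call a schedule *tight* if it is proper and each cell $i$ holds either $A_i^0$ followed by a job of $B_i$, or a job of $B_i$ followed by $A_i^1$. Every binary vector is the state of a tight schedule. Let $P_i=aH_{A_i}^1+bH_{B_i}^1$ and $P=\sum_iP_i=O(N^2)$.

**Claim.** *Every tight schedule costs $P+O(N^{-8})$. Every other schedule costs at least $P+1/(12b)$.*

*Splitting the axis.* Consider any schedule of cost $O(N^2)$. This covers the tight schedules and all those of cost below $P+1$. The pins satisfy $\sum_j|W_j-d_j|=O(N^2)$. So $O(N^2)$ pins miss their targets, each by $O(N^2)$.

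On each side of a cell or of the reservoir that borders on pins, we can thus find, within distance $L/3$, a run of $\Theta(N^3)$ consecutive pins that are on target. These runs cut the rest of the axis into *zones*. No pin moves far enough to cross a run. Each zone therefore contains exactly its own pins. It follows that the switch jobs in the zone of a cell have total weight $a+b$, and that all other switch jobs are in the zone of the reservoir.

Define the *simplified cost* by setting every $\xi_i$ to zero and replacing $w_jH_jt/D$ with $w_jH_j$ in the zones of cells and with $0$ in the zone of the reservoir. This changes the total by $O(N^3L/D)=O(N^{-8})$. Both $P$ and the simplified cost are multiples of $1/(6b)$.

A zone without a cell has nonnegative simplified cost, which is zero exactly when its pins are on target. To prove the claim, it remains to show that the zone of cell $i$ has simplified cost at least $P_i$, with equality exactly when it is arranged as in a tight schedule.

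*The zone of cell $i$.* A switch job with a smaller address would be late by at least $L/2>P_i$, so assume there is none. If all switch jobs in the zone have weight $a$, they cost at least $(a+b)H_{A_i}^0>P_i$. Otherwise there is one switch job $j$ of weight $a$ and one switch job $j'$ of weight $b$. Let $\pi$ be the cost of the pins in the zone, and put

$$e=a(H_j-H_{A_i}^0)+(W_j-d_j)^+,\qquad e'=b(H_{j'}-H_{B_i}^1)+(W_{j'}-d_{j'})^+.$$

The zone costs $P_i-a+e+e'+\pi$, so we must compare $e+e'+\pi$ with $a$. Note that $e\ge0$ and $\pi\ge0$.

If $j'$ has a larger address, then $e'\ge b(1-2\omega)=b-\frac23>a$. So let $j'$ be a job of $B_i$. All other jobs in the zone have weight $a$, so $j'$ starts at $s_i-ra$ for an integer $r$. For both jobs of $B_i$, the due dates give $e'\ge W_{j'}-s_i-b=-ra$. There are three cases.

1. *$r\le-1$.* Then $e+e'+\pi\ge a$. Equality requires $r=-1$, $j=A_i^0$ and $\pi=0$.

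2. *$r\ge0$ and $j\ne A_i^0$.* Then $e\ge a$. At least $r$ pins of the zone with targets at most $s_i$ lie to the right of $j'$. Take $r$ of them. The $l$-th smallest of their end points is at least $s_i-ra+b+la$, and the $l$-th smallest of their targets is at most $s_i-ra+la$. Their total lateness is thus at least $rb$, so $\pi\ge r(b-\frac12)\ge r(a+\frac12)$. Hence $e+e'+\pi\ge a+r/2$. The value $a$ requires $r=0$, $j=A_i^1$ and $\pi=0$.

3. *$r\ge0$ and $j=A_i^0$.* Count $j$ among the pins of the previous case, with target $s_i+a$. Now at least $r+1$ of these jobs lie to the right of $j'$, and the same bounds hold for $l\le r+1$. Hence $e+\pi\ge(r+1)(a+\frac12)$, and $e+e'+\pi>a$.

Conversely, all four tight arrangements have $e+e'+\pi=a$. This proves the claim.

*The cost of a state.* Let $Z(z)$ be the least true cost of a tight schedule with state $z$, and let $\mu=ab\omega/D$. By (10), the reservoir contributes an affine function plus $\mu z_uz_v$ for every link $uv$.

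For cell $i$, write $y=z_{A_i}$ and $y'=z_{B_i}$. The cost of its job of weight $a$ depends only on $y$. Its job of weight $b$ has level $H_{B_i}^1-\ell y'$ and ends at $s_i+b+ay$, so it costs

$$\frac bD\,(H_{B_i}^1-\ell y')(s_i+b+ay)+(a-\xi_i)y+b\ell y'+\xi_iyy'.$$

The coefficient of $yy'$ is $\xi_i-ab\ell/D$. It equals $\mu$ for an unmarked rung and $-\Lambda\mu$ for a marked one, where $\Lambda=\ell/\omega>2$. On binary vectors, $Z$ therefore differs by an affine function from $\mu q$, where

$$q(z)=\sum_{uv\text{ unmarked edge of }\mathcal H}z_uz_v+\frac\Lambda2\sum_{uv\text{ marked}}(z_u-z_v)^2-\sum_u\chi_uz_u.$$

We take $\chi_u=\frac12$ at the ends of marked rungs, $\chi_u=1$ elsewhere in $X$, and $\chi_u=0$ outside $X$.

The minimum of $q$ is $-\alpha(G')$. Indeed, $q$ does not increase if we set to zero, in turn, the variables outside $X$, both ends of every marked rung whose ends disagree, and one of any two adjacent chosen vertices of $G'$. What remains is a stable set of $G'$. On every stable set, $q$ equals minus its size.

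*Conclusion.* Write $Z(z)+\sum_u\gamma_uz_u=Z(0)+\mu q(z)$. Evaluating at unit vectors and using the claim gives $\gamma_u=O(N^{-8})$. Apply Lemma 3.2 with these numbers. Every cost changes by $o(1)$, so optimal schedules are still tight. The optimum of (5) becomes

$$Z(0)-\mu\,\alpha(G')+O\big(1/(ND)\big)=Z(0)-\mu\,\alpha(G')+o(\mu).$$

There are $O(D)$ jobs. Lemma 4.1 with $\eta=\mu/4$ yields a robust instance with polynomially bounded data such that, for every integer $g$,

$$\alpha(G')\ge g\iff \mathrm{OPT}/Q-K_0\le Z(0)-\mu\big(g-\tfrac12\big).$$

Together with (7), this proves strong $\mathcal{NP}$-hardness. Since $\mathrm{OPT}$ and $1/\mu$ are polynomially bounded, an FPTAS would also determine $\alpha(G')$ in polynomial time. □

In Lemma 4.1, $m$ can be increased and $\Gamma$ can be any integer between $n_0$ and $m$. Theorem 4.2 thus also holds for $\Gamma=\lceil\beta\sqrt n\rceil$, with any fixed rational $\beta>0$. This is the order of the budgets used for probabilistic guarantees in [1,4].

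## 5 Complexity of $1||U_p^\Omega|\sum_j w_jC_j$ with three weights

Objective (3) can express arbitrary quadratic costs, with coefficients of either sign.

**Lemma 5.1** *Fix a rational $\Omega>0$. Consider (5) with $n_0$ jobs, weights in $\mathcal W$, and $f_j(t)=\rho_jt+\beta_jt^2$, where $|\rho_j|,|\beta_j|\le T$ and $T\ge1$. For $0<\eta<1$, it is simulated within $\eta$ by an instance of $1||U_p^\Omega|\sum_j w_jC_j$ with weights in $\mathcal W$ and $\Sigma$ the identity. The data are polynomially bounded in $n_0$, $T$ and $1/\eta$, and the construction takes polynomial time.*

**Proof.** Take $a\in\mathcal W$. For a suitable $K=O(T)$, each function

$$f_j(t-a)+2T(w_jt^2-w_j^2t)+Kw_jt$$

equals a constant plus $\rho_j't+\beta_j't^2$ with $\rho_j',\beta_j'>0$. Let $M=\sum_j\rho_j'W_j$ and $V=\sum_j\beta_j'W_j^2$. If the jobs fill $[a,a+S]$, then by (4), $M+V$ is a constant plus $\sum_jf_j(W_j-a)$.

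Let $R$ be a polynomial upper bound on $M+V$, valid whenever all $W_j\le a+S$. Let $Y=R^2/\eta+a(a+R)+1$. Set $\overline p_j=\rho_j'$ and $\hat p_j=\sqrt{2Y\beta_j'}/\Omega$. Add one anchor with weight $a$, nominal time $1$ and deviation $Y/(a\Omega)$.

If the anchor is leftmost, (3) equals $a+M+\sqrt{Y^2+2YV}$, and

$$Y+V-\frac{V^2}{2Y}\le\sqrt{Y^2+2YV}\le Y+V.$$

So (3) is within $\eta/2$ of $a+Y+M+V$, and is at most $a+Y+R$. If the anchor is not leftmost, (3) is at least $Y+Y/a>a+Y+R$, and the schedule is not optimal.

Finally, multiply $\overline p$ and $\hat p$ by $Q=\lceil4(n_0+1)(a+S)/\eta\rceil$ and round up. By the triangle inequality, this adds an error of at most $\eta/2$ after division by $Q$. □

A third weight lets us subdivide chosen links of $\mathcal H$.

**Theorem 5.2** *For any three fixed distinct positive integer weights and any fixed rational $\Omega>0$, Problem $1||U_p^\Omega|\sum_j w_jC_j$ is strongly $\mathcal{NP}$-hard, even when $\Sigma$ is the identity. It has no FPTAS unless $\mathcal P=\mathcal{NP}$.*

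**Proof.** Name the weights $c<a<b$. Apply Lemma 3.1, and subdivide one link on each path of even length by a new vertex. Call the resulting host graph $\mathcal H'$. The set $X'$ formed by $X$ and the new vertices induces a graph $G'$ that satisfies (7).

*The instance.* The switches are the vertices of $\mathcal H'$. Both $A_i$ and $B_i$ have address $8i$, and their weights are $a$ and $b$ respectively. Start from

$$I_{A_i}=[8(i+k)+1,\ 8(i+k)+7],\qquad I_{B_i}=[8i-3,\ 8i+3].$$

Two intervals overlap exactly when their switches form a link. The overlap is then $[g-1,g+1]$ for some $g\equiv2\pmod 4$.

If the link is subdivided, shorten both intervals by one unit so that they meet only at $g$. Give the new switch weight $c$, interval $[g-1,g+1]$ and address $g-8k-5$. This address is positive and congruent to $1$ modulo $4$. Now $|I_u\cap I_v|\ge1$ for the edges of $\mathcal H'$ other than rungs, and $|I_u\cap I_v|=0$ for all other pairs.

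For a switch job $j$, let $\kappa_j$ be $0$, $8k+4$ or $8k+5$ according as its weight is $b$, $a$ or $c$. Put $h_j=H_j-\kappa_j$. The construction gives two properties:

- for weights $a$ and $b$, we have $|h_j-x_j|\le3$, and the two values $h_j$ of a switch enclose $[x_j-2,x_j+2]$;
- for weight $c$, we have $|h_j-x_j|=1$.

With $\lambda=L/D=N^{-11}$ and $\tau=t/D$, a switch job costs

$$f_j(t)=w_j\Big[\tfrac12\kappa_j\,\tau(2-\tau)+h_j\,\tau(1-\tau)+\lambda\big(h_jx_j-\tfrac12x_j^2\big)\tau\Big].$$

A pin costs $N^3(t-d_j)^2$.

In the reservoir we have

$$f_j(t)=w_jH_jt/D+O(N^3\lambda^2). \tag{11}$$

In the cell with address $x$, write $t=D+xL+y$ with $y=O(1)$. Substituting $\tau=1+\lambda x+y/D$ gives

$$f_j(t)=w_j\Big[\tfrac12\kappa_j-\tfrac12\lambda x^2+\lambda\Delta_j(x)-h_jy/D\Big]+O(N^3\lambda^2), \tag{12}$$

where

$$\Delta_j(x)=\tfrac12(x-x_j)^2-(h_j-x_j)(x-x_j).$$

Summed over all switch jobs, the errors in (11) and (12) are $O(N^4\lambda^2)=o(1/D)$.

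*Optimal schedules are proper.* We show that every improper schedule costs at least $\lambda$ more than every proper one.

The total cost of the switch jobs is always $O(N^2)$ in absolute value, while a pin off target costs at least $N^3$. So assume that all pins are on target. Each cell is then filled exactly, and the terms in $\lambda x^2$ add up to a constant.

A cell of length $c$ holds one job of weight $c$. A cell of length $a+b$ holds at most one job of weight $b$. Since $\kappa_j$ decreases with the weight, $\sum_jw_j\kappa_j$ over such a cell is least exactly when the cell holds one job of weight $b$ and one of weight $a$. Any other content costs at least $\frac12$ more. This exceeds all remaining terms, which total $O(N^3\lambda)$.

So assume that every cell holds the intended weights. A job in its own cell has $\Delta_j(x)=0$. A job in another cell has $|x-x_j|\ge8$ for weights $a$ and $b$, and $|x-x_j|\ge4$ for weight $c$. In both cases $\Delta_j(x)\ge4$. The terms of (11) and the terms $h_jy/D$ total $O(N^3/D)=o(\lambda)$. This proves the assertion.

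*The cost of a state.* The reservoir is described by (10). In the cell of $A_i$ and $B_i$, apply (8) in the variable $y$, with $r_j=-h_j/D$. The cell holds the job $u^{1-z_u}$ of each of its switches $u$, and the value $-h_j$ of this job increases with $z_u$. The two ranges of $-h_j$ overlap in length at least $4$. By (9), the coefficient of $z_{A_i}z_{B_i}$ is at least $4ab/D$. A cell of length $c$ contributes only an affine term.

The best proper schedule with state $z$ therefore costs

$$Z_0+\sum_u\zeta_uz_u+\frac1D\sum_{uv\in E(\mathcal H')}J_{uv}z_uz_v+o(1/D).$$

Here $Z_0$, $\zeta_u$ and $J_{uv}$ are rationals computed from (8), (11) and (12), with $\zeta_u=O(N^2/D)$ and $J_{uv}\ge1$.

*Conclusion.* Apply Lemma 3.2 with $\gamma_u=-\zeta_u-1/D$ for $u\in X'$ and $\gamma_u=-\zeta_u$ otherwise. Every cost changes by $O(N^3/D)=o(\lambda)$, so optimal schedules remain proper. The optimum of (5) is now

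$$Z_0+\frac1D\min_z\Big(\sum_{uv\in E(\mathcal H')}J_{uv}z_uz_v-\sum_{u\in X'}z_u\Big)+o(1/D)=Z_0-\frac{\alpha(G')}D+o(1/D).$$

The equality holds because dropping one of two adjacent chosen vertices never increases the expression in parentheses.

The number of jobs and all coefficients are polynomially bounded in $N$. Lemma 5.1 with $\eta=1/(4D)$ gives a robust instance with polynomially bounded data. Strong $\mathcal{NP}$-hardness and the statement on the FPTAS follow as in Theorem 4.2. □
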